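\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Identifiability of Transformed Low-Rank Quantile Surfaces\\ via a Quadratic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of generic identifiability for low-rank quantile surfaces, the bivariate causal model of \citet{KP}. The central case is the post-nonlinear heteroscedastic noise model with unknown transformation and unknown noise law. For a fixed forward mechanism, the cause log-densities that admit such a model in the reverse direction lie locally in a nine-parameter family. The original proof obtains this family from a nonlinear system of three differential equations. We differentiate Bayes' rule once and evaluate the result at three values of the effect. A linear dependence among the three resulting functions gives a quadratic equation, and one integration then gives an explicit formula for the cause log-density. The same form of Bayes' rule yields the companion theorem for a prescribed quantile basis of any finite size.
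\end{abstract}

\section{Introduction}

A joint density of two variables factorizes in either order. Functional causal discovery therefore looks for a model class that contains one factorization and misses the other. The standard classes are additive noise models (ANMs) \citep{Hoyer}, post-nonlinear models (PNLs) \citep{ZH}, and location-scale noise models (LSNMs) \citep{Immer}. Their identifiability is usually studied by assuming that both directions fit and deriving a differential equation.

\citet{KP} place these classes inside the model of \emph{low-rank quantile surfaces} (LRQS). They fix the conditional density $r(y\mid x)$ and prove that a reverse LRQS representation confines $\log p_X$, on some interval, to a finite-parameter family. The family has at most $2L+3$ parameters when $L$ reverse basis functions are prescribed, and at most nine when there is one unknown basis function. The second theorem is the harder one, and it gives generic identifiability of the post-nonlinear heteroscedastic noise model (PNL-HNM). Its proof derives two identities for a ratio of quantile derivatives, differentiates both again, and eliminates the unknown basis. It then applies a uniqueness theorem to a nonlinear system of three differential equations and converts the solution back from the quantile coordinate.

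We replace that system by a quadratic equation. Let $\lambda=\log r$, let $h$ be the unknown monotone transformation in the reverse model, and put $f=\log p_X-\log h'$. By Bayes' rule, the quantile of $X\mid Y=y$ located at $x$ moves with $y$ at velocity $(\kappa(y)-\lambda_y)/(f'(x)+\lambda_x)$, for some function $\kappa$. In a PNL-HNM these velocities, as functions of $x$, lie in a two-dimensional space. Any three of them are therefore linearly dependent:
\[
\sum_{i=1}^{3}\gamma_i\,\frac{\kappa(y_i)-\lambda_y(x,y_i)}{f'(x)+\lambda_x(x,y_i)}=0 .
\]
Apart from a few constants, the only unknown here is the number $f'(x)$, and clearing denominators leaves a quadratic. Our contributions are as follows.
\begin{itemize}
\item We prove the nine-parameter theorem with one differentiation of Bayes' rule and no existence or uniqueness theory for differential equations.
\item We obtain an explicit formula for a family that contains the exceptional log-densities, assuming $C^2$ rather than $C^3$ regularity.
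\item We derive the prescribed-basis theorem from the same starting identity, so both identifiability theorems of \citet{KP} are proved here in full. For that theorem we keep their reconstruction and shorten only the calculation leading to it.
\end{itemize}

\section{Related work}

Differential equations underlie the classical results. \citet{Hoyer} confine the exceptional cause log-densities of an ANM to a three-dimensional space, and \citet{ZH} list the nonidentifiable PNLs. \citet{Immer} and \citet{SL} derive differential equations that must hold when an LSNM fits in both directions. The closest work is \citet{KP}, from which we take the model, the assumptions, and both theorems.

Quantile velocities are also established tools. \citet{Xi} relate them to the score through the continuity equation, and our Eq.~\eqref{eq:key} is that equation written for $h(X)$. \citet{Chen} call them quantile partial effects and bound the dimension of the exceptional set by $k+2$ when they lie in the span of $k$ \emph{known} functions. They record that PNL-HNM velocities lie in the span of two functions. These functions depend on the transformation, so their bound does not apply when it is unknown. Our argument uses the dimension of the span without knowing a basis.

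In econometrics, the same velocity formula appears in \citet[Section~2.1]{Kloodt}, who recovers the transformation from it by one integration, extending the homoscedastic method of \citet{Horowitz} and \citet{CKK}. The last step of our proof is that integration. Freezing one variable at finitely many values is a standard device for functional equations \citep{Aczel}. To our knowledge, the reduction of this identifiability problem to a quadratic equation is new.

\section{The model}

Let $(X,Y)$ have joint density $e^{\xi(x)}r(y\mid x)$, so that $\xi=\log p_X$, and write $\lambda(x,y)=\log r(y\mid x)$. In causal discovery $r$ is itself an LRQS mechanism with some number $K$ of components. The proofs do not use this, and $r$ may be any conditional density. Subscripts $x,y,u$ denote partial derivatives.

Let $Q(y,u)$ be the $u$-quantile of the reverse conditional density
\[
p(x\mid y)=e^{\xi(x)}r(y\mid x)/p_Y(y).
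\]
A \emph{reverse LRQS representation} with $L$ components is an identity
\begin{equation}\label{eq:model}
Q(y,u)=g\bigl(z(y,u)\bigr),\qquad z(y,u)=a(y)+\sum_{k=1}^{L}b_k(y)\,q_k(u),
\end{equation}
with $g$ continuous and strictly increasing. We write $h=g^{-1}$.

\textbf{Two reverse classes.} In $\mathcal M_{L,\mathrm{fixed}}$, the basis $q_1,\dots,q_L$ is given in advance, while $g,a,b_1,\dots,b_L$ are arbitrary. In $\mathcal M_{1,\mathrm{free}}$, we have $z=a(y)+b(y)q(u)$ and all four functions $g,a,b,q$ are arbitrary. The second class describes the reverse PNL-HNM $X=g(a(Y)+b(Y)\varepsilon)$, where $\varepsilon$ is independent of $Y$ and has an unknown law.

\section{Identifiability}

We hold $r$ fixed and ask how much freedom a reverse representation leaves to $\xi$.

\begin{definition}[Reverse-compatible marginals]
For a reverse class $\mathcal M$, let $\mathcal B(r;\mathcal M)$ be the set of cause log-densities $\xi$ whose reverse quantile surface $Q$ belongs to $\mathcal M$.
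\end{definition}

\paragraph{Notion of genericity.}
A family of functions \emph{locally contains} $\xi$ if one of its members equals $\xi$ on a nonempty open interval, which may depend on $\xi$. Following \citet{KP}, generic identifiability means that one finite-parameter family, determined by $r$ and $\mathcal M$, locally contains every reverse-compatible $\xi$ that satisfies the assumptions below. Both of our families are given by formulas, and the parameters are the real constants in them. As in that paper, the choice of a branch of a known inverse function is not counted as a real parameter.

The two assumptions concern a single interior point $(x_0,y_0)$, which may depend on $\xi$. Put $u_0=F_{X\mid Y=y_0}(x_0)$.

\begin{assumption}[Local score variation]\label{as:score}
$\lambda_{xy}(x_0,y_0)\neq0$.
\end{assumption}

\begin{assumption}[Local regularity]\label{as:reg}
Near the arguments corresponding to $(x_0,y_0,u_0)$, the densities $p_X,p_Y,r$ are positive and $C^2$, and the functions $g,a,b_k,q_k$ in Eq.~\eqref{eq:model} are $C^2$.
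\end{assumption}

These are the hypotheses of \citet{KP}, with $C^3$ weakened to $C^2$. Both proofs start from the following form of Bayes' rule, which is verified in Appendix~\ref{app:bayes}.

\begin{proposition}\label{prop:bayes}
Under Assumption~\ref{as:reg}, $Q(y_0,u_0)=x_0$, and $h$ is $C^2$ with $h'>0$ near $x_0$. Put $f=\xi-\log h'$. For $(y,u)$ near $(y_0,u_0)$, we have $Q_u>0$, $z_u>0$, and
\begin{align}
\log p_Y(y)&=\lambda(Q,y)+\xi(Q)+\log Q_u\label{eq:bayes-xi}\\
&=\lambda(Q,y)+f(Q)+\log z_u .\label{eq:bayes-f}
\end{align}
\end{proposition}

\paragraph{Main message.}
Each theorem comes from differentiating Eq.~\eqref{eq:bayes-f} once in $y$. Holding $x=Q$ fixed removes the unknown transformation, which settles the case of a prescribed basis. Holding $u$ fixed removes the unknown basis when $L=1$.

\subsection{General $L$, fixed basis}

For a unit vector $\theta=(\theta_0,\dots,\theta_{2L})\in\mathbb R^{2L+1}$, define
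\[
R_\theta(u)=\frac{\theta_0+\sum_{k=1}^{L}\theta_k\,q_k(u)}{\sum_{k=1}^{L}\theta_{L+k}\,q_k'(u)} .
\]

\begin{theorem}[Prescribed basis; \citealp{KP}, Theorem~1]\label{thm:fixed}
Let $r$, $L\geq1$, and $q_1,\dots,q_L$ be given. There is a family with at most $2L+3$ real parameters, determined by these data, that locally contains each $\xi\in\mathcal B(r;\mathcal M_{L,\mathrm{fixed}})$ for which Assumptions~\ref{as:score} and~\ref{as:reg} hold at some point. Its members are given by
\begin{equation}\label{eq:family-fixed}
x(u)=\alpha^{-1}\bigl(c-R_\theta'(u)\bigr),\qquad
\xi(x(u))=\ell-\lambda(x(u),y_0)-\log x'(u),
\end{equation}
where $\alpha^{-1}$ is a local inverse of $\alpha=\lambda_y(\cdot,y_0)$ and the parameters are $\theta,c,\ell,y_0$.
\end{theorem}

\begin{proof}[Proof sketch]
Differentiating Eq.~\eqref{eq:bayes-f} along a level curve of $Q$ gives the first formula, and Eq.~\eqref{eq:bayes-xi} is the second. Appendix~\ref{app:fixed} has the complete proof.
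\end{proof}

\subsection{$L=1$, free basis}

\textbf{The key identity} concerns the velocity $Q_y$, regarded as a function of the position $x=Q(y,u)$ and of $y$.

\begin{proposition}\label{prop:key}
Let $L=1$ and let Assumption~\ref{as:reg} hold. Put $\rho=b'/b$, $\mu=a'-\rho a$, and $\kappa=(\log p_Y)'-\rho$. On an open rectangle $I\times J$ around $(x_0,y_0)$, the function
\begin{equation}\label{eq:velocity}
v(x,y)=\frac{\mu(y)+\rho(y)h(x)}{h'(x)}
\end{equation}
satisfies
\begin{equation}\label{eq:key}
\bigl(f'(x)+\lambda_x(x,y)\bigr)\,v(x,y)=\kappa(y)-\lambda_y(x,y).
\end{equation}
\end{proposition}

\begin{proof}
Since $z_u=bq'>0$, we have $b\neq0$ and $\partial_y\log z_u=\rho$. Differentiating $h(Q)=a+bq$ in $y$ gives $h'(Q)Q_y=a'+b'q=\mu+\rho h(Q)$, that is, $Q_y=v(Q,y)$. The $y$-derivative of Eq.~\eqref{eq:bayes-f} is therefore Eq.~\eqref{eq:key} at $x=Q(y,u)$. Because $Q_u>0$, the points $(Q(y,u),y)$ cover a neighborhood of $(x_0,y_0)$.
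\end{proof}

We now define the family. Take three distinct, equally spaced numbers $y_1,y_2,y_3$, three constants $\kappa_1,\kappa_2,\kappa_3$, and a unit vector $\gamma\in\mathbb R^3$. Set
\begin{equation}\label{eq:quadratic}
\begin{gathered}
A_i(x)=\lambda_x(x,y_i),\qquad B_i(x)=\kappa_i-\lambda_y(x,y_i),\\
P(x,t)=\sum_{i=1}^{3}\gamma_iB_i(x)\prod_{j\neq i}\bigl(t+A_j(x)\bigr).
\end{gathered}
\end{equation}
The polynomial $P(x,\cdot)$ has degree at most two. If it is not the zero polynomial, it has at most one real root with $\partial_tP\geq0$, because a quadratic has opposite nonzero slopes at two distinct roots. Call this root $\tau(x)$ when it exists.

\begin{theorem}[Free basis; \citealp{KP}, Theorem~2, with an explicit family]\label{thm:free}
Let $r$ be given. There is a family with at most nine real parameters, determined by $r$ alone, that locally contains each $\xi\in\mathcal B(r;\mathcal M_{1,\mathrm{free}})$ for which Assumptions~\ref{as:score} and~\ref{as:reg} hold at some point. Its members are given by
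\begin{equation}\label{eq:family-free}
\xi=-\log|w|+\int\Bigl(\tau+\frac{\rho_1}{w}\Bigr)\,dx,
\qquad w=\frac{B_1}{\tau+A_1},\qquad \rho_1\in\mathbb R,
\end{equation}
on intervals where $\tau$ is defined and continuous and $w$ is finite and nonzero.
\end{theorem}

\begin{proof}[Proof sketch]
By Eq.~\eqref{eq:velocity}, the three functions $v(\cdot,y_i)$ are linearly dependent. By Eq.~\eqref{eq:key}, they equal $B_i/(f'+A_i)$, so $f'(x)$ is a root of $P(x,\cdot)$. Assumption~\ref{as:score} keeps this polynomial from vanishing identically, and one integration recovers $\xi$. Appendix~\ref{app:free} has the complete proof.
\end{proof}

\begin{remark}
The proof works for any three distinct points near $y_0$, so they may be taken rational. The exceptional log-densities are thus locally contained in a countable union of seven-parameter families. We do not claim that seven is optimal.
\end{remark}

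\begin{remark}
Constant scale, constant location, and proportional velocities need no separate treatment. The argument only asks for some nontrivial linear relation among three velocities.
\end{remark}

\section{Limitations and conclusions}

\textbf{Limitations.}
Like the original theorems, ours are local and say nothing about mechanisms with $\lambda_{xy}\equiv0$, such as those with uniform location-scale noise. Equations~\eqref{eq:family-fixed} and~\eqref{eq:family-free} are necessary conditions, and a function of either form need not be reverse-compatible. We do not treat a free basis with $L\geq2$, which \citet{KP} also leave open. There $\partial_y\log z_u$ generally depends on $u$, and Proposition~\ref{prop:key} no longer applies.

\textbf{Conclusion.}
A reverse PNL-HNM confines its quantile velocities to a plane, while Bayes' rule expresses them through a single unknown function of $x$. Comparing three velocities determines that function by a quadratic equation, and generic identifiability follows.

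\appendix

\section{Theoretical details}

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

The density $p(x\mid y)$ is positive and continuous near $(x_0,y_0)$. Hence $Q(y_0,u_0)=x_0$, and differentiating $F_{X\mid Y=y}(Q(y,u))=u$ in $u$ gives $p(Q\mid y)\,Q_u=1$ near $(y_0,u_0)$. Taking logarithms gives Eq.~\eqref{eq:bayes-xi}.

Since $Q_u=g'(z)z_u$ is positive and $g'\geq0$, both factors are positive. Thus $h$ is $C^2$ with $h'>0$ near $x_0$. Substituting $Q_u=z_u/h'(Q)$ gives Eq.~\eqref{eq:bayes-f}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Put $R=z_y/z_u$. The operator $\partial_y-R\,\partial_u$ annihilates $z$, and hence $Q$. It sends $\log z_u$ to $(z_{uy}-Rz_{uu})/z_u=R_u$. Applied to Eq.~\eqref{eq:bayes-f}, it gives
\[
(\log p_Y)'(y)=\lambda_y(Q,y)+R_u .
\]
From here we follow \citet{KP}. Set $x(u)=Q(y_0,u)$, $c=(\log p_Y)'(y_0)$, and $\ell=\log p_Y(y_0)$. By Eq.~\eqref{eq:model}, $R(y_0,\cdot)=R_\theta$, where $\theta$ is the vector $(a',b_1',\dots,b_L',b_1,\dots,b_L)(y_0)$ scaled to unit length. This vector is nonzero because $z_u>0$.

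At $y=y_0$ the displayed identity reads $\alpha(x(u))=c-R_\theta'(u)$. Assumption~\ref{as:score} makes $\alpha$ invertible near $x_0$, which gives the first formula in Eq.~\eqref{eq:family-fixed}. The second is Eq.~\eqref{eq:bayes-xi}. Since $x'(u)>0$, they determine $\xi$ on an open interval. There are $2L$ parameters in $\theta$ and three in $(c,\ell,y_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

\paragraph{Three velocities.}
Shrink the rectangle $I\times J$ of Proposition~\ref{prop:key} so that $\lambda_{xy}$ has no zero on it. Choose distinct, equally spaced $y_1,y_2,y_3\in J$. Put $\kappa_i=\kappa(y_i)$, $v_i=v(\cdot,y_i)$, and $\rho_1=\rho(y_1)$. Equation~\eqref{eq:key} becomes
\[
(f'+A_i)\,v_i=B_i\qquad(i=1,2,3).
\]
Because $\lambda_{xy}\neq0$, the numbers $A_1(x),A_2(x),A_3(x)$ are distinct for every $x\in I$, and each $B_i$ is strictly monotone. Replace $I$ by an open subinterval that avoids the at most three zeros of the $B_i$. Then neither factor on the left vanishes, and $v_i=B_i/(f'+A_i)$.

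\paragraph{The quadratic.}
By Eq.~\eqref{eq:velocity}, the functions $v_1,v_2,v_3$ lie in the span of $1/h'$ and $h/h'$. Hence $\sum_i\gamma_iv_i=0$ on $I$ for some constant unit vector $\gamma$. Multiplying by $\prod_j(f'+A_j)$ gives
\[
P\bigl(x,f'(x)\bigr)=0\qquad(x\in I).
\]
For an index $i$ with $\gamma_i\neq0$ and every $x\in I$,
\[
P\bigl(x,-A_i(x)\bigr)=\gamma_iB_i(x)\prod_{j\neq i}\bigl(A_j(x)-A_i(x)\bigr)\neq0,
\]
so $P(x,\cdot)$ is never the zero polynomial. If the continuous function $(\partial_tP)(x,f'(x))$ is negative somewhere, shrink $I$ so that it is negative throughout and replace $\gamma$ by $-\gamma$. In either case it is now nonnegative on $I$. Therefore $f'=\tau$ and $v_1=w$ on $I$.

\paragraph{The integration.}
By Eq.~\eqref{eq:velocity}, $h'w=\mu(y_1)+\rho_1h$. Its derivative is $\rho_1h'$, so $(\log|h'w|)'=\rho_1/w$. Since $\xi=f+\log h'$,
\[
\bigl(\xi+\log|w|\bigr)'=f'+\bigl(\log|h'w|\bigr)'=\tau+\frac{\rho_1}{w},
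\]
which is Eq.~\eqref{eq:family-free}.

Besides $r$, this formula involves the equally spaced triple $(y_1,y_2,y_3)$, the three constants $\kappa_i$, the unit vector $\gamma$, the constant $\rho_1$, and a constant of integration. That makes $2+3+2+1+1=9$ real parameters. \qed

\end{document}
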